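# A Square-Root Law for the Size of Efficient Designs for Main Effects in Black-Box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The A2D2E estimator of main effects queries a black-box model at the $2^p$ vertices of a cube around each observation. This design is D-optimal, and it assigns exactly zero effect to a variable that the model does not use. Either property alone needs only $O(p)$ points. We ask how many points are needed to keep the second property at D-efficiency $\eta$. For arbitrary models the answer is $2^{\eta p+O(\log p)}$. For polynomial models of degree $r$, Rao's bound gives the exponent $\lceil r/2\rceil$ of $p$ when $\eta=1$. We prove that for every fixed $\eta$ the exponent is $(1+o(1))\sqrt\eta\,r/2$ as $r\to\infty$, with an explicit construction and a lower bound for all designs in the cube. We also find, for every $r$, the exact efficiency up to which $O(p)$ points suffice. For cubic and quartic models the optimal size is $\Theta(p)$ when $\eta\le1/9$ and $\Theta(p^2)$ when $\eta>1/9$.

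## 1 Introduction

Main effect curves are often used to decide whether a fitted model relies on a variable. For this purpose, **a variable that the model ignores should receive a flat curve**. Accumulated local effects (ALE) [2] have this property because they compare predictions that differ in one coordinate. Chang and Chang [4] formulate main effect estimation as a design problem. Their estimator, A2D2E, obtains all $p$ local slopes from one hypercube. It keeps the flat curves and, in their noise model, has the smallest possible variance per evaluation.

The hypercube has $2^p$ points, and the standard remedy would be a fractional factorial design. However, a fraction creates spurious effects. On a cube of side $\delta$, the half fraction $u_4=u_1u_2u_3$ applied to $\hat f(\mathbf x)=x_1x_2x_3$ reports slope $\delta^2/4$ for $x_4$ at every observation. This raises the question of how small an efficient design without such effects can be.

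**Main contributions.** First, we formalize the question and construct designs from rescaled orthogonal arrays (Sec. 2). Second, we show that an exponential size is necessary for arbitrary models. Third, we prove a lower bound for polynomial models that matches our construction, including the leading constant in the exponent (Sec. 3). This is the main result. It rests on a general fact: on any set of $o(p^{t+1})$ points in $[-1,1]^p$, a typical coordinate is predicted by a degree-$r$ polynomial of the others with error at most about $2t/r$. Finally, we work out cubic and quartic models (Sec. 4).

### 1.1 Relation to Previous Works

At full efficiency our designs are weighted two-level orthogonal arrays of strength $r+1$. Their minimal size is $\Theta(p^{\lceil r/2\rceil})$, by Rao's bound [14] and BCH constructions [1]. The closest recent result is by Uribarri and Matakos [15], who show that Rao's number of evaluations is necessary for exact Shapley values at a given interaction order. These bounds count dimensions. Such a count alone cannot answer our question, because $2p$ points avoid all spurious effects when efficiency is ignored. We know of no earlier determination of the exponent at a fixed efficiency below one. Appendix A reviews the sources of our techniques.

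## 2 Proposed Method

**Notations.** For $u\in\mathbb R^p$ and $d\in[p]$, let $u_{\setminus d}$ be $u$ without coordinate $d$. We write $\mathcal P_r$ for the polynomials of total degree at most $r$, and $|\cdot|$ for the Euclidean norm. Throughout, $m=\lceil r/2\rceil$. The letter $C$ denotes an absolute constant, and $c_m,C_m$ denote positive constants depending only on $m$. Their values may change between occurrences.

### 2.1 A Unified View: Efficiency and Null Preservation

A *design* is a probability measure $\mu$ on $N$ points of $[-1,1]^p$, together with weights $w(u)\in\mathbb R^p$ satisfying $\mathbb Ew=0$ and $\mathbb E\,wu^\top=I$. Expectations are under $\mu$. The local slope at $\mathbf x$ is estimated by

$$\hat\beta_d(\mathbf x)=\frac2\delta\,\mathbb E\Big[w_d(u)\,\hat f\Big(\mathbf x+\frac\delta2u\Big)\Big].\tag{1}$$

This covers every linear estimator supported in the cube that is exact for affine models.

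Suppose that $M$ evaluations are allocated according to $\mu$, with independent errors of variance $\sigma^2$ as in [4]. Then the slope vector has covariance $4\sigma^2(M\delta^2)^{-1}\mathbb E\,ww^\top$. Its D-efficiency relative to the hypercube is

$$\operatorname{eff}=\det(\mathbb E\,ww^\top)^{-1/p}.$$

**Definition 1 (Null preservation).** A design is *null-preserving to degree $r$* if $\mathbb E[w_d(u)g(u_{\setminus d})]=0$ for all $d$ and all $g\in\mathcal P_r$. For $r=\infty$ we require this for all functions $g$. For $\eta\in(0,1]$, let $N_r(p,\eta)$ be the smallest size $N$ of such a design with $\operatorname{eff}\ge\eta$.

For finite $r$, Taylor's theorem gives an equivalent condition: every smooth model that ignores $x_d$ has $\hat\beta_d=O(\delta^r)$.

A2D2E takes $\mu$ uniform on $\{\pm1\}^p$ and $w=u$, and has efficiency $1$. The centred version of ALE takes $\mu$ uniform on the points $\pm\mathbf e_d$ and $w=pu$, and has efficiency $1/p$. Both are null-preserving to degree $\infty$.

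### 2.2 Shell Designs

We remove terms of low degree with a small orthogonal array, and terms of high degree by combining several scales of that array. Fix $1\le t\le m$.

**Directions.** Choose distinct $\alpha_1,\dots,\alpha_p\in\mathbb F_{2^k}$, where $p\le2^k<2p$. For independent uniform $b\in\mathbb F_2$ and $c_1,\dots,c_t\in\mathbb F_{2^k}$, put

$$v_d=(-1)^{b+\operatorname{Tr}\left(\sum_jc_j\alpha_d^{2j-1}\right)}.$$

This is the BCH array [1]. It has at most $2(2p)^t$ rows, and

$$\mathbb E\prod_{d\in S}v_d=0\quad\text{if $|S|$ is odd or }1\le|S|\le2t.\tag{2}$$

**Scales.** Define

$$E_{t,m}=\min_{a_t,\dots,a_{m-1}}\ \max_{0\le\theta\le1}\Big|\theta-\sum_{j=t}^{m-1}a_j\theta^{2j+1}\Big|.$$

On the span of these monomials, the functional that extracts the coefficient of $\theta$ has norm $1/E_{t,m}$. By duality and Carathéodory's theorem, it is represented by a signed measure $\nu$ on at most $m+1$ points of $(0,1]$, with

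$$\|\nu\|=1/E_{t,m},\qquad\int\theta\,d\nu=1,\qquad\int\theta^{2j+1}d\nu=0\quad(t\le j<m).\tag{3}$$

The *shell design* takes $\theta\sim|\nu|/\|\nu\|$ independently of $v$, and sets $u=\theta v$ and $w=\|\nu\|\operatorname{sign}(\nu\{\theta\})\,v$.

> **Algorithm 1: Main effects from a shell design**
>
> 1. Construct the array $v$ and the measure $\nu$.
> 2. Around each observation $\mathbf x_i$, evaluate $\hat f$ at all points $\mathbf x_i+\frac\delta2\theta v$.
> 3. Compute all $p$ slopes by (1).
> 4. Average within bins, accumulate and centre as in [4].

## 3 Theoretical Results

We treat arbitrary models first and polynomial models second.

**Theorem 1 (Arbitrary models).** *For all $p$ and $\eta\in(0,1]$,*

$$2^{\eta p}\le N_\infty(p,\eta)\le p\,2^{\lceil\eta p\rceil}.$$

*The A2D2E design is the only design of efficiency $1$ that is null-preserving to degree $\infty$.*

The proof (Appendix B.1) bounds efficiency by entropy. For finite degree, the next two theorems give matching bounds.

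**Theorem 2 (Efficiency of shell designs).** *The shell design has at most $2(m+1)(2p)^t$ points, is null-preserving to degree $2m$, and has efficiency $E_{t,m}^2$. Moreover,*

$$E_{1,m}=\frac1{2m-1},\qquad E_{m,m}=1,\qquad E_{t,m}\ge\frac{t-3\sqrt t}m.$$

**Theorem 3 (Efficiency of any design).** *Let $1\le t\le m-1$ be an integer. Every design with $N$ points that is null-preserving to degree $2m-1$ satisfies*

$$\sqrt{\operatorname{eff}}\le\varepsilon+C_m\sqrt{N^{1/(t+1)}/p},$$

*where $\varepsilon$ may be taken to be any of the following:*

- *(a) $(t+Ct^{7/8})/m$;*
- *(b) $\pi t/(2m+1)$;*
- *(c) $1/(2m-1)$, if $t=1$;*
- *(d) $\sqrt{1-1/m}$, if $t=m-1$.*

Theorem 3 assumes no symmetry, orthogonality or bound on the number of levels. The proof (Appendix B.3) constructs a polynomial map that nearly fixes each design point, while its $d$-th output hardly depends on its $d$-th input. Combining the two theorems gives our main conclusion.

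**Corollary 1 (Square-root law).** *Let $s=m\sqrt\eta$. For all $p\ge2$, $r\ge1$ and $\eta\in(0,1]$,*

$$c_m\,p^{\,s-Cs^{7/8}-1}\le N_r(p,\eta)\le C_m\,p^{\,s+6\sqrt s+10}.$$

Thus, for large $r$, accepting four times the variance halves the exponent in Rao's bound, and no design does asymptotically better. At both ends of the efficiency range we obtain the exact order.

**Corollary 2 (Thresholds).** *Fix $r\ge3$ and $\eta\in(0,1]$, and let $p\to\infty$.*

1. *If $\eta\le(2m-1)^{-2}$, then $N_r(p,\eta)=\Theta(p)$. Otherwise $N_r(p,\eta)=\Omega(p^2)$.*
2. *If $\eta>1-1/m$, then $N_r(p,\eta)=\Theta(p^m)$.*

## 4 Case Study: Cubic and Quartic Models

Take $m=2$ and $t=1$. The measure $\nu$ has mass $8/3$ at $\theta=1/2$ and mass $-1/3$ at $\theta=1$. The resulting design consists of two copies of a folded-over Hadamard array. Table 1 gives exact values when $p\ge16$ is a power of two.

| Design | Distinct points | Efficiency | Guaranteed null degree |
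|---|---|---|---|
| Centred ALE | $2p$ | $1/p$ | $\infty$ |
| Folded-over Hadamard | $2p$ | $1$ | $2$ |
| Two shells | $4p$ | $1/9$ | $4$ |
| BCH array, $t=2$ | $2p^2$ | $1$ | $4$ |
| A2D2E | $2^p$ | $1$ | $\infty$ |

*Table 1: Size and efficiency of local designs.*

By Corollary 2, no intermediate order of growth is useful for $r\in\{3,4\}$. Designs with $o(p^2)$ points have efficiency at most $1/9+o(1)$, while $O(p^2)$ points give efficiency $1$.

**Extensions and limitations.** On a finite design, a monomial of degree $r$ agrees with a sum of depth-$r$ trees in the same variables. Our lower bounds therefore also hold for designs that must avoid spurious effects on such ensembles. The BCH array with $t=m$ does avoid them, so depths three and four require $\Theta(p^2)$ points for every fixed $\eta>1/9$. The guarantee for shells with $t<m$ concerns smooth models only.

We consider nonadaptive linear estimators at a single observation, and $N$ counts distinct points. The lower bounds apply a fortiori to the number of evaluations. Rounding the shell proportions gives exact designs with $O(p^t)$ evaluations and an arbitrarily small loss of efficiency. The constants $C_m$ are not optimized.

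## 5 Conclusion

The exponential size of A2D2E is forced by combining constant efficiency with flat curves for unused variables. If spurious slopes of order $\delta^r$ are acceptable, the size becomes polynomial, with exponent asymptotic to $\sqrt\eta\,r/2$. Two questions remain open. We do not know whether $E_{t,m}^2$ is the exact efficiency limit of designs with $o(p^{t+1})$ points when $1<t<m$. We also do not know the exponent for tree ensembles at small fixed efficiency.

## A Review of Related Techniques

Designs that reuse evaluations across one-coordinate differences were studied by Morris [12] and by Fédou and Rendas [8]. The construction in Theorem 1 is a variant of their block designs. Its lower bound adapts the familiar entropy proof of the edge-isoperimetric inequality [10].

Cancelling Taylor terms with several step sizes is classical [6, 13], and higher-order estimators on spherical designs appear in [7]. The duality behind (3) is Elfving's [5]. Our estimate of $E_{t,m}$ uses the maximum-principle argument from the theory of incomplete polynomials initiated by Lorentz [11].

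The proof of Theorem 3 borrows two ideas from quantum algorithms. One is to apply odd polynomials to singular values [9]. The other is to spread an input over many time steps so that the costs of composed routines add [3]. No result from those papers is needed.

## B Technical Results

### B.1 Proof of Theorem 1

**Lemma 1.** *Let a design be null-preserving to degree $r\ge1$. For any ordering of the coordinates and any $g_d\in\mathcal P_r$, put $\rho_d=u_d-g_d(u_1,\dots,u_{d-1})$. Then $\operatorname{eff}\le\prod_d(\mathbb E\rho_d^2)^{1/p}$. If $r=\infty$, the $g_d$ may be arbitrary.*

*Proof.* We have $\mathbb Ew_d\rho_d=1$, and $\mathbb Ew_{d'}\rho_d=0$ for $d'>d$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$1=\det(\mathbb Ew\rho^\top)^2\le\det(\mathbb Eww^\top)\det(\mathbb E\rho\rho^\top).$$

Apply Hadamard's inequality to the last factor. ∎

A finitely valued $X\in[-1,1]$ satisfies $\operatorname{Var}X\le H(X)$, with entropy in bits. For a sign variable this is the standard inequality $4a(1-a)\le h_2(a)$ for binary entropy. The general case follows from $X=\frac12\int_{-1}^1\operatorname{sign}(X-\tau)\,d\tau$ and convexity of the variance.

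Take $g_d=\mathbb E[u_d\mid u_1,\dots,u_{d-1}]$ in Lemma 1. Then

$$\operatorname{eff}\le\frac1p\sum_d\mathbb E\rho_d^2\le\frac1p\sum_dH(u_d\mid u_1,\dots,u_{d-1})\le\frac{\log_2N}p.$$

If $\operatorname{eff}=1$, every $\mathbb E\rho_d^2$ equals $1$, so $\mu$ is uniform on $\{\pm1\}^p$. In that case $\mathbb Eww^\top=I+\mathbb E(w-u)(w-u)^\top$, which forces $w=u$.

For the upper bound let $k=\lceil\eta p\rceil$. Choose a uniform cyclic interval of $k$ coordinates, fill it with independent uniform signs, and set the other coordinates to zero. With $w=(p/k)u$ the efficiency is $k/p$. Invariance under each coordinate sign change gives null preservation. ∎

### B.2 Proof of Theorem 2

By (2) and (3), $\mathbb Ew=0$, $\mathbb Ewu^\top=I$ and $\mathbb Eww^\top=E_{t,m}^{-2}I$. For a monomial $g$ of degree $k\le2m$ in $u_{\setminus d}$,

$$\mathbb E[w_dg(u)]=\mathbb E[v_dg(v)]\int\theta^k\,d\nu.$$

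The first factor vanishes if $k$ is even or $k<2t$. The second vanishes in all remaining cases.

Clearly $E_{m,m}=1$. Bernstein's inequality $|g'(0)|\le(2m-1)\max_{[-1,1]}|g|$ for $g\in\mathcal P_{2m-1}$ is attained by the Chebyshev polynomial. Hence $E_{1,m}=1/(2m-1)$.

For the last bound we may assume $2\le t<m$ and $E_{t,m}<\alpha:=(t-\sqrt t)/m$. Write the optimal residual as $\theta(1-R(\theta^2))$. Then $\deg R<m$, $R$ vanishes to order $t$ at zero, and $|R|\le2$ on $[\alpha^2,1]$. The rational function

$$R\Big(\frac{\alpha^2-y^2}{1-y^2}\Big)\Big(\frac{1-y}{1+y}\Big)^m\Big(\frac{\alpha+y}{\alpha-y}\Big)^t$$

has no pole in the closed right half-plane or at infinity. Its modulus is at most $2$ on the imaginary axis, and therefore throughout that half-plane.

Take $y=\alpha\kappa$ with $\kappa=t^{-1/4}$, and let $\theta^2=(\alpha^2-y^2)/(1-y^2)$. Then $\alpha\sqrt{1-\kappa^2}\le\theta\le\alpha$. Since $\operatorname{artanh}(\alpha\kappa)\le\alpha\operatorname{artanh}\kappa$,

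$$|R(\theta^2)|\le2e^{2m\operatorname{artanh}(\alpha\kappa)-2t\operatorname{artanh}\kappa}\le2e^{-2t^{1/4}}\le t^{-1/2}.$$

It follows that $E_{t,m}\ge\theta(1-t^{-1/2})\ge\frac tm(1-t^{-1/2})^3\ge(t-3\sqrt t)/m$. ∎

### B.3 Proof of Theorem 3

Put $q=N^{1/(t+1)}$. We show that, in every dimension $p$, every probability measure on at most $N$ points of $[-1,1]^p$ satisfies

$$\Big(\frac1p\sum_d\min_{g\in\mathcal P_{2m-1}}\mathbb E\big(u_d-g(u_{\setminus d})\big)^2\Big)^{1/2}\le\varepsilon+C_m\sqrt{q/p}.\tag{4}$$

This implies the theorem. Indeed, for $k=p,p-1,\dots,1$, apply (4) to the marginal of the $k$ coordinates not yet placed, and put the best predicted one in position $k$. Lemma 1 and the AM–GM inequality give

$$\sqrt{\operatorname{eff}}\le\frac1p\sum_{k=1}^p\big(\varepsilon+C_m\sqrt{q/k}\big)\le\varepsilon+2C_m\sqrt{q/p}.$$

Let $\xi=u/\sqrt p$, so that $|\xi|\le1$. Let $\xi^{(d)}$ be $\xi$ with coordinate $d$ set to zero. For any polynomial map $F:\mathbb R^p\to\mathbb R^p$ of degree at most $2m-1$, the left side of (4) is at most

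$$\underbrace{\max_{u\in\operatorname{supp}\mu}|\xi-F(\xi)|}_{\text{reconstruction error}}+\underbrace{\Big(\sum_d\mathbb E\big(F_d(\xi)-F_d(\xi^{(d)})\big)^2\Big)^{1/2}}_{\text{deletion error}}.\tag{5}$$

Steps 1–4 construct a family of maps with deletion error at most $C_m\sqrt{q/p}$. Steps 5 and 6 select maps with reconstruction error at most $\varepsilon$.

**Step 1: A scalar function.** For $|z|<1$ and $0<a\le1$, let

$$\lambda(z,a)=\frac{\sqrt{(1-z^2)^2+4a^2z^2}-(1-z^2)}{2az},\qquad\lambda(z,0)=0.$$

The radicand vanishes only on the unit circle, and we take the root that equals $1$ at $z=0$. Thus $\lambda$ is analytic and odd in $z$, and

$$az(1-\lambda^2)=(1-z^2)\lambda.\tag{6}$$

If $|\lambda|=1$, then $1/z-z=a(1/\lambda-\lambda)\in i[-2,2]$, which forces $|z|=1$. So $|\lambda|<1$ on the disc, and Schwarz's lemma gives $|\lambda|\le|z|$.

Write $\lambda=\sum_{j\ge1}\ell_j(a)z^j$. The recursion $\lambda=az+z^2\lambda-az\lambda^2$ shows that $\ell_j$ is a real odd polynomial of degree at most $j$, with $\ell_1(a)=a$.

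**Lemma 2.** *Let $|z|,|z'|<1$ and $0\le a\le1$. Put $\lambda=\lambda(z,a)$, $\lambda'=\lambda(z',a)$, $\zeta=|1-z|+|1-z'|$ and $\gamma=1-|z|$. Then*

$$|a(1-\lambda\lambda')-(1-zz')|\le C\,\frac{\zeta^2}\gamma\,(1-|\lambda|^2).$$

*Proof.* We have $\gamma\le\zeta$ and $\gamma\le1-|\lambda|^2$. These settle the cases $a=0$ and $\zeta\ge1/2$, respectively. Otherwise put $\beta=\min(1,\zeta/a)$, so that $\beta\ge\zeta$. Taking real parts in $a(1/\lambda-\lambda)=1/z-z$ gives

$$a\,(\operatorname{Re}\lambda)(|\lambda|^{-2}-1)=(\operatorname{Re}z)(|z|^{-2}-1)\ge\gamma/2.$$

Hence $\operatorname{Re}\lambda>0$ and $a(1-|\lambda|^2)\ge|\lambda|\gamma/2$. Distinguishing whether $|\lambda|\ge1/2$, we get

$$1-|\lambda|^2\ge\tfrac14\min(1,\gamma/a)\ge\frac{\gamma\beta}{4\zeta}.\tag{7}$$

By (6), $a(1-\lambda)=\frac{1-z^2}z\cdot\frac\lambda{1+\lambda}$. As $|1+\lambda|\ge1$, this gives $a|1-\lambda|\le4\zeta$ and $|1-\lambda|\le4\beta$. The two factors are $2(1-z)+O(\zeta^2)$ and $\frac12+O(\beta)$. So $a(1-\lambda)=1-z+O(\zeta\beta)$, and likewise for $\lambda'$. Therefore

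$$a(1-\lambda\lambda')=a(1-\lambda)+a(1-\lambda')-a(1-\lambda)(1-\lambda')=1-zz'+O(\zeta\beta).$$

Now apply (7). ∎

**Step 2: A chain of tensors.** Let $\mathcal H_i=(\mathbb R^p)^{\otimes i}$, with $\mathcal H_0=\mathbb R$. On complexifications, $\langle\cdot,\cdot\rangle$ is extended bilinearly and $|\cdot|$ is the Hermitian norm. For $\phi\in\mathcal H_i$ and $\Psi\in\mathcal H_{i+1}$, define the vector $[\phi,\Psi]$ by

$$[\phi,\Psi]_d=\langle\phi\otimes\mathbf e_d,\Psi\rangle.$$

Then $|[\phi,\Psi]|\le|\phi||\Psi|$ and $[\phi,\omega\otimes\xi]=\langle\phi,\omega\rangle\xi$.

We will choose symmetric operators $0\preceq W_{i+1}\preceq I$ on $\mathcal H_{i+1}$, for $0\le i\le t$. They depend on $\mu$ but not on $\xi$. Define the contraction $A_i=A_i(\xi):\mathcal H_i\to\mathcal H_{i+1}$ by

$$A_i\phi=W_{i+1}(\phi\otimes\xi).$$

Let $A_i=U_ia_i$ be its polar decomposition, with $a_i=(A_i^\top A_i)^{1/2}$. Set

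$$\Phi_0(z)=1,\qquad\Phi_{i+1}(z)=U_i\,\lambda(z,a_i)\,\Phi_i(z)\quad(0\le i<t).$$

Then $|\Phi_i(z)|\le|z|^i$. Write $\Phi_i(z)=\sum_j\phi_{i,j}z^j$ and $\ell_l(a)=a\tilde\ell_l(a^2)$. We have

$$\phi_{i+1,j}=W_{i+1}\chi_j,\qquad\chi_j=\sum_{l=1}^j\big(\tilde\ell_l(A_i^\top A_i)\phi_{i,j-l}\big)\otimes\xi.\tag{8}$$

Since $A_i$ is linear in $\xi$, each $\phi_{i,j}$ is a polynomial in $\xi$ of degree at most $j$.

Call a map of $\xi$ *tame* if its norm and Lipschitz constant on the unit ball are at most $C_m$. By (8) and $\|A_i(\xi)\|\le|\xi|$, all $\phi_{i,j}$ with $j\le2m-2$ are tame, uniformly in $p$ and in the operators $W$.

We claim that the operators can be chosen so that, for $0\le i\le t$ and $j\le2m-2$,

$$\mathbb E\,\phi_{i,j}\phi_{i,j}^\top\preceq q^{-i}I,\qquad\operatorname{tr}(I-W_{i+1})\le C_mq^{i+1},\tag{9}$$

and

$$W_{t+1}(\phi_{t,j}\otimes\xi)=0\quad\text{on the support of }\mu.\tag{10}$$

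The first bound in (9) is trivial for $i=0$. Suppose that $i<t$ and $W_1,\dots,W_i$ are fixed. For a candidate $W=W_{i+1}$, let $\Sigma(W)=\sum_{j\le2m-2}\mathbb E\chi_j\chi_j^\top$. This is continuous in $W$ and has trace at most $C_m$. Brouwer's theorem on the compact convex set $\{0\preceq W\preceq I\}$ gives a solution of

$$W=\big(I+q^{i+1}\Sigma(W)\big)^{-1}.$$

It satisfies $W\Sigma W\preceq q^{-(i+1)}I$ and $\operatorname{tr}(I-W)\le q^{i+1}\operatorname{tr}\Sigma$. These give the first bound in (9) for $i+1$ and the second for $i$.

Finally, let $I-W_{t+1}$ be the orthogonal projection onto the span of the vectors $\phi_{t,j}\otimes\xi$ in (10). Its rank is at most $2mN=2mq^{t+1}$. This proves the claim, and it is the only use of the support size.

**Step 3: Deletion error.** Call $F$ *admissible* if it has degree at most $2m-1$ and is a sum of at most $C_m$ terms

$$G=[\phi_{i,j},R\Psi],$$

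where $i\le t$, $j\le2m-2$, $\Psi$ is a tame polynomial map, and $R$ is $I-W_{i+1}$ or $I-W_{i+1}^2$. In both cases $0\preceq R\preceq I$ and $\operatorname{tr}R\le C_mq^{i+1}$.

Consider one term. Write $\phi=\phi_{i,j}$, and let $(R\Psi)_d\in\mathcal H_i$ be the slice of $R\Psi$ with last index $d$. Then

$$G_d(\xi)-G_d(\xi^{(d)})=\big\langle R(\phi(\xi)\otimes\mathbf e_d),\Psi(\xi)-\Psi(\xi^{(d)})\big\rangle+\big\langle\phi(\xi)-\phi(\xi^{(d)}),(R\Psi(\xi^{(d)}))_d\big\rangle.$$

Since $|\xi-\xi^{(d)}|\le p^{-1/2}$, the square of this difference is at most

$$\frac{C_m}p\Big(|R(\phi(\xi)\otimes\mathbf e_d)|^2+|(R\Psi(\xi))_d|^2+\frac1p\Big).$$

The last two terms in the bracket sum over $d$ to at most $C_m$. For the first, (9) gives

$$\sum_d\mathbb E|R(\phi\otimes\mathbf e_d)|^2=\operatorname{tr}\big(R^2(\mathbb E\phi\phi^\top\otimes I)\big)\le q^{-i}\operatorname{tr}R\le C_mq.$$

Thus every admissible map has deletion error at most $C_m\sqrt{q/p}$.

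**Step 4: A family of admissible maps.** Put

$$\Omega_i=\big(I-\lambda(z,a_i)\lambda(z',a_i)\big)\Phi_i(z)\quad(i<t),\qquad\Omega_t=\Phi_t(z).$$

The operator $U_i$ is isometric on the range of $a_i$, and $\lambda(z,0)=0$. Hence, for $i<t$,

$$\langle\Phi_i(z'),\Omega_i\rangle=\langle\Phi_i(z'),\Phi_i(z)\rangle-\langle\Phi_{i+1}(z'),\Phi_{i+1}(z)\rangle.$$

It follows that $\sum_{i\le t}\langle\Phi_i(z'),\Omega_i\rangle=1$, that is,

$$\xi=\sum_{i\le t}[\Phi_i(z'),\Omega_i\otimes\xi].\tag{11}$$

Let $\mathcal L$ be a real linear combination of Taylor coefficient functionals in $(z,z')$ of total degree at most $2m-2$. Assume that it depends only on $t,m$ and that $\mathcal L1=1$. Define

$$F=\mathcal L\sum_{i\le t}\big[\Phi_i(z'),(I-W_{i+1})(\Omega_i\otimes\xi)\big].$$

Each product $\ell_l\ell_{l'}$ is even. So, for $j+j'\le2m-2$, the coefficient of $z^jz'^{j'}$ in $\Omega_i$ is a tame polynomial in $\xi$ of degree at most $j+j'$. Hence $F$ is admissible. By (10) and (11), on the support of $\mu$,

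$$\xi-F(\xi)=\mathcal LD,\qquad D(z,z')=\sum_{i<t}[\Phi_i(z'),A_i\Omega_i].\tag{12}$$

From now on $\xi$ is a fixed point of the support.

**Step 5: Reconstruction error in case (a).** Write

$$D=(1-zz')B+\Gamma,\qquad B=\sum_{i<t}[\Phi_i(z'),U_i\Phi_i(z)].$$

Let $S_i=I-|\lambda(z,a_i)|^2$. Since $S_i^2\preceq S_i$, we have $|S_i\Phi_i(z)|^2\le|\Phi_i(z)|^2-|\Phi_{i+1}(z)|^2$. These bounds sum to at most $1$. Lemma 2, applied to the eigenvalues of $a_i$, and the Cauchy–Schwarz inequality give

$$|\Gamma(z,z')|\le C\frac{\zeta^2}\gamma\sum_{i<t}|S_i\Phi_i(z)|\le C\sqrt t\,\frac{\zeta^2}\gamma.\tag{13}$$

Let $k=\lceil mt^{-1/8}/8\rceil$, and let

$$h(z)=c(1+z+\dots+z^{k-1})^4=\sum_jh_jz^j,$$

with $c>0$ chosen so that $\sum_jh_j^2=1$. The degree of $h$ is less than $mt^{-1/8}/2$. For a series $f$, let $T_jf$ be the coefficient of $z^jz'^j$ in $h(z)h(z')f(z,z')$, and set

$$\mathcal L_0f=\sum_{j=0}^{m-1}(m-j)\,T_jf.$$

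First,

$$\mathcal L_01=\sum_j(m-j)h_j^2\ge m\big(1-\tfrac12t^{-1/8}\big).\tag{14}$$

Second, summation by parts gives $\mathcal L_0((1-zz')B)=\sum_{j<m}T_jB$. If $g_{i,j}$ are the Taylor coefficients of $h\Phi_i$, then $T_jB=\sum_{i<t}[g_{i,j},U_ig_{i,j}]$. Parseval's identity and $|\Phi_i|\le1$ give $\sum_j|g_{i,j}|^2\le1$. Therefore

$$|\mathcal L_0((1-zz')B)|\le t.\tag{15}$$

Third, we bound $T_j\Gamma$ by Cauchy's formula on the circles $|z|=|z'|=1-1/m$. Since $ck^4=h(1)\le2\sqrt k$,

$$|h(z)|\le2\sqrt k\,\min\Big(1,\frac2{k|1-z|}\Big)^4.$$

As $m\ge2$, we have $|1-z|\ge|\arg z|/3$ on this circle. The averages of $|h(z)|$ and $|h(z)||1-z|^2$ over the circle are thus at most $Ck^{-1/2}$ and $Ck^{-5/2}$. Also $(1-1/m)^{-2j}\le e^2$ for $j<m$. With (13), this gives $|T_j\Gamma|\le C\sqrt t\,m/k^3$, and so

$$|\mathcal L_0\Gamma|\le C\sqrt t\,(m/k)^3\le Ct^{7/8}.\tag{16}$$

Take $\mathcal L=\mathcal L_0/\mathcal L_01$. Then (14)–(16) give $|\mathcal LD|\le(t+Ct^{7/8})/m$.

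**Step 6: Reconstruction error in the other cases.**

*Case (b).* By (6) and parity, $D(z,z)=(1-z^2)Q(z^2)$, where

$$Q(z^2)=\sum_{i<t}[\Phi_i(z),\Phi_{i+1}(z)/z].$$

The function $Q$ is analytic and has norm at most $t$ on the disc. Let $Z$ be the nilpotent shift on $\mathbb R^m$. The least singular value of the difference matrix $I-Z$ is $2\sin\frac\pi{4m+2}\le\frac\pi{2m+1}$. Let $v$ be a unit vector attaining it. Define $\mathcal Lf=\sum_{j<m}\langle v,Z^jv\rangle f_{2j}$, where $f_{2j}$ is the coefficient of $z^{2j}$ in $f(z,z)$.

For a real unit vector $y$, put $Q_y=\langle y,Q\rangle$. Von Neumann's inequality gives $\|Q_y(Z)\|\le\sup_{|z|<1}|Q_y(z)|\le t$. Hence

$$|\langle y,\mathcal LD\rangle|=|\langle v,Q_y(Z)(I-Z)v\rangle|\le\frac{\pi t}{2m+1}.$$

*Case (c).* Here $D(z,z)=y\,(1-\lambda(z,|y|)^2)$, with $y=W_1\xi$. For $j\ge1$, the coefficient of $z^{2j}$ in $\lambda(z,a)^2$ is an even polynomial in $a$ that vanishes at zero. Its degree is exactly $2j$. Indeed, by (6) the top-degree part $\Lambda$ of $\lambda$ solves $\Lambda=az(1-\Lambda^2)$, so the coefficients of $\Lambda^2$ are signed Catalan numbers.

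Consequently, for any $P$ of degree at most $m-1$ with $P(0)=1$, some $\mathcal L$ gives $\mathcal LD=yP(|y|^2)$. Choose $P$ attaining $E_{1,m}$. Then $|\mathcal LD|\le1/(2m-1)$.

*Case (d).* We define $F$ directly. Let $\psi_i=\phi_{i,i}$ for $i\le t$, and $\psi_{t+1}=0$. By (8) and (10), $\psi_{i+1}=W_{i+1}(\psi_i\otimes\xi)$ on the support. Put $y=|\xi|^2$ and

$$F=\frac1m\sum_{i=0}^{m-1}F^{(i)},\qquad F^{(i)}=y^{m-1-i}\big[\psi_i,(I-W_{i+1}^2)(\psi_i\otimes\xi)\big].$$

This map is admissible. Moreover,

$$|F^{(i)}|^2\le\langle\xi,F^{(i)}\rangle=y^{m-1-i}\big(y|\psi_i|^2-|\psi_{i+1}|^2\big),$$

and the right sides sum to $y^m$. So $\langle\xi,F\rangle=y^m/m$ and $|F|^2\le y^m/m$. It follows that

$$|\xi-F|^2\le y-y^m/m\le1-1/m.$$

In each case, (5) now gives (4). ∎

### B.4 Proofs of Corollaries 1 and 2

Every design has $N\ge p+1$, because the conditions on $w$ make $1,u_1,\dots,u_p$ linearly independent on the support. If $\varepsilon<\sqrt\eta$, Theorem 3 rearranges to

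$$N_r(p,\eta)\ge c_m\big((\sqrt\eta-\varepsilon)^2p\big)^{t+1}.\tag{17}$$

For the lower bound in Corollary 1, take $t=\lfloor s-Cs^{7/8}-1\rfloor$, with $C$ from Theorem 3(a). If $t\le0$, use $N\ge p+1$. Otherwise $t\le m-1$ and $\sqrt\eta-\varepsilon\ge1/m$, so (17) gives the claim.

For the upper bound, take $t=\min\{m,\lceil(\sqrt s+3)^2\rceil\}$ in Theorem 2. Then $E_{t,m}\ge s/m=\sqrt\eta$ and $t\le s+6\sqrt s+10$.

In Corollary 2, the upper bounds are Theorem 2 with $t=1$ and $t=m$. The lower bounds follow from $N\ge p+1$ and from (17) in cases (c) and (d). ∎
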